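\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}
\newcommand{\ZD}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{\bf The cost of the regular steering control near the critical time for a string with persistent memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string of length $L$ with a memory kernel of class $H^2$ can be steered to every target in $H^1_0\times L^2$ by a boundary control in $H^1_0(0,T)$, provided that $T>2L$. We prove that, as $T$ decreases to $2L$, the cost of this control is either bounded or of the exact order $(T-2L)^{1/2-\ell}$, where $\ell$ is a positive integer which counts the directions lost at time $2L$.

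The cost is bounded when the relaxation function is completely monotone on $[0,+\infty)$. In contrast, every $\ell$ occurs for relaxation functions which are completely monotone on an arbitrarily long bounded interval. When the derivative of the kernel grows at most exponentially, the cost is bounded for every length if and only if the inverse of the dispersion relation is operator monotone on a half line.
\end{abstract}

\section{Introduction}

We consider a viscoelastic string of length $L$, initially at rest and displaced at one end:
\begin{equation}\label{eq:system}
\begin{cases}
w''(x,t)=w_{xx}(x,t)+\int_0^tM(t-s)w_{xx}(x,s)\ZD s\,,\quad x\in(0,L),\ t>0\,,\\
w(0,t)=f(t)\,,\quad w(L,t)=0\,,\quad w(x,0)=w'(x,0)=0\,.
\end{cases}
\end{equation}
Throughout the paper $M$ is real and belongs to $H^2(0,T)$ for each $T>0$. The \emph{relaxation function} is $N(t)=1+\int_0^tM(s)\ZD s$. We put
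\[
\Lambda_Tf=(w(T),w'(T))\,,\quad X_0=L^2(0,L)\times H^{-1}(0,L)\,,\quad X_1=H^1_0(0,L)\times L^2(0,L)\,.
\]
The map $\Lambda_T:L^2(0,T)\to X_0$ is continuous, and it is onto for $T>2L$ (see~\cite{LPS,Book}). Pandolfi and Triulzi~\cite{PT}, who take $L=\pi$, proved that for $T>2L$ the targets in $X_1$ are reached by controls in $H^1_0(0,T)$, with a finite \emph{cost}
\[
C(T)=\sup_{\|(\xi,\eta)\|_{X_1}\le1}\ \inf\left\{\|f'\|_{L^2(0,T)}:\ f\in H^1_0(0,T),\ \Lambda_Tf=(\xi,\eta)\right\}.
\]
If $M=0$ this is true for $T=2L$ as well, and $C(T)$ stays bounded as $T\downarrow2L$. We determine how much of this survives in the presence of memory.

\begin{theorem}\label{teo:cost}
There is an integer $\ell=\ell(M,L)\ge0$ with the following properties.
\begin{enumerate}
\item The space $\Lambda_{2L}H^1_0(0,2L)$ is closed in $X_1$, of codimension $\lceil\ell/2\rceil$. The space $\Lambda_{2L}L^2(0,2L)$ is closed in $X_0$, of codimension $\lfloor\ell/2\rfloor$.
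\item If $\ell=0$ then $\Lambda_{2L}:H^1_0(0,2L)\to X_1$ is an isomorphism, and $C(T)\le C(2L)<+\infty$ for $T\ge2L$.
\item If $\ell\ge1$ then there are $c_1,c_2>0$ such that, for $T-2L$ positive and small,
\[
\frac{c_1}{(T-2L)^{\ell-1/2}}\le C(T)\le\frac{c_2}{(T-2L)^{\ell-1/2}}\,.
\]
A lower bound of this order holds for each single target outside a closed hyperplane of $X_1$.
\end{enumerate}
\end{theorem}

We call $L$ an \emph{exceptional length} when $\ell(M,L)\ge1$. The next theorem counts these lengths. A hat denotes the Laplace transform.

\begin{theorem}\label{teo:lengths}
Every bounded interval contains finitely many exceptional lengths. If furthermore $|M'(t)|\le Ce^{bt}$ for some $C$ and $b$, and $\lambda(p)=p/\hat N(p)$, then:
\begin{enumerate}
\item For every large $p_0$, the sum $\sum_{L>0}\lceil\ell(M,L)/2\rceil\in\{0,1,\dots,+\infty\}$ is the supremum of the number of negative eigenvalues of the matrices
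\begin{equation}\label{eq:loewner}
\left(\frac{p_i-p_j}{\lambda(p_i)-\lambda(p_j)}\right)_{i,j=1}^n\,,\qquad n\ge1\,,\quad p_0<p_1<\dots<p_n
\end{equation}
(the diagonal entries are $1/\lambda'(p_i)$).
\item There is no exceptional length if and only if the inverse function of $\lambda$ is operator monotone on some half line $(\lambda_0,+\infty)$.
\item There is no exceptional length if $N$ is completely monotone, i.e. if $(-1)^jN^{(j)}(t)\ge0$ for all $j\ge0$ and $t>0$ (in this case $M'$ is automatically bounded).
\end{enumerate}
\end{theorem}

Only the values of $N$ on $[0,2L]$ affect $\ell(M,L)$. Nevertheless, the sign conditions of the last statement give no bound on $\ell$ when they are imposed on a bounded interval, or for finitely many derivatives, or both.

\begin{theorem}\label{teo:examples}
Let $L>0$, $\tau>0$ and the integers $\ell\ge1$, $m\ge1$ be given. There exists $N\in C^\infty([0,+\infty))$ such that $N(0)=1$, $\ell(N',L)=\ell$ and
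\[
(-1)^jN^{(j)}(t)>0\qquad\text{whenever}\quad j\le m\quad\text{or}\quad t\le\tau\,.
\]
\end{theorem}

So the inequality $T>2\pi$ in~\cite{PT} cannot be relaxed, and no fixed power of $1/(T-2\pi)$ bounds the cost, even among positive, decreasing and convex relaxation functions. When $\ell=1$, the system is exactly controllable in $X_0$ at time $2L$, and yet some targets in $X_1$ have no steering control in $H^1_0(0,2L)$.

The three theorems are proved in Sections~\ref{sec:cost}, \ref{sec:lengths} and~\ref{sec:examples}.

Some comments on previous work are in order. For systems without memory, regular controls for regular targets are constructed in~\cite{EZ}. The theorem of~\cite{PT} is extended in~\cite{Smooth} to several space variables and to $H^2_0$ controls, and an obstruction is found there for $H^3_0$ controls. These results on systems with memory concern times strictly larger than the controllability threshold. Laplace transforms and monotone kernels were used for controllability in~\cite{Leug,BI}.

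Controllability \emph{at} the critical time, for every kernel of class $H^2$, is stated in~\cite[Theorem~2(a)]{AB} for a control acting on $w_x(0,t)$, and in~\cite[Section~1]{Traction} for system~(\ref{eq:system}) in $X_0$. Theorem~\ref{teo:examples} shows that these two statements do not hold at $T=2L$ in this generality. The case $T>2L$ is not affected. The remarks at the end of the paper discuss this point and give an example which can be checked directly.

Several of our tools are classical. The kernel~(\ref{eq:Q}) below has the form of the kernel of the Gelfand--Levitan equation~\cite{GL}, that is, of the connecting operator of the boundary control method (see~\cite{AMR}). Here the inverse of $\lambda$ takes the place of the Weyl function. Null spaces made of chains of derivatives are familiar for Wiener--Hopf equations~\cite{Krein}, and half-integer exponents appear in the cost of fast controls in finite dimension~\cite{Seidman}. The matrix inequality behind statement~3 of Theorem~\ref{teo:lengths} is known in the theory of operator monotone functions (see~\cite{Ando}); we include a short proof.

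\section{The proof of Theorem~\ref{teo:cost}}\label{sec:cost}

The idea is to use as the unknown, in place of $f$, the profile which $f$ produces at time $T$ in a semi-infinite string.

Let $\cE$ be the class of the continuous functions on $[0,+\infty)$ which grow at most exponentially, and let $u*v(t)=\int_0^tu(t-s)v(s)\ZD s$. For $u\in\cE$ we define
\begin{equation}\label{eq:series}
E_u(x,t)=\sum_{n\ge1}\frac{(-x)^n}{n!}u^{*n}(t)\,,\qquad u^\sharp(t)=-\sum_{n\ge1}\frac{t^{n-1}}{n!}u^{*n}(t)\,.
\end{equation}
If $|u(t)|\le Ce^{bt}$ then $|u^{*n}(t)|\le C^nt^{n-1}e^{bt}/(n-1)!$. Hence $u^\sharp\in\cE$, the function $E_u$ is continuous and $|E_u(x,t)|\le Ce^{x+(b+C)t}$ for $x,t\ge0$. For arguments of large real part we have
\begin{equation}\label{eq:lagrange}
e^{-x\hat u(p)}=1+\hat E_u(x,p)\,,\qquad\qquad z=p+\hat u(p)\iff p=z+\widehat{u^\sharp}(z)\,.
\end{equation}
The first formula is the exponential series. The second one is Lagrange's inversion formula: since $|\hat u|<1$ in a half plane, the equation $p=z-\hat u(p)$ has exactly one root with $|p-z|<1$, namely $z+\sum_{n\ge1}\frac{(-1)^n}{n!}\frac{\ZD^{n-1}}{\ZD z^{n-1}}\hat u(z)^n$.

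We apply this to system~(\ref{eq:system}). The function $A=\sum_{n\ge1}\binom{-1/2}{n}M^{*n}$ is of class $C^1$, and we put
\[
\gamma=A(0)\,,\qquad r=A'\,,\qquad\rho(t)=e^{\gamma t}r^\sharp(t)\,.
\]
These definitions make sense without growth assumptions, and the values on $[0,T]$ depend only on $M|_{[0,T]}$. In this section $T\le3L$, so we can cut off $M$ and assume $M'\in\cE$. Then $r,\rho\in\cE$. The function $k(p)=p(1+\hat M(p))^{-1/2}$ satisfies
\begin{equation}\label{eq:dispersion}
k^2=\lambda(p)=\frac{p}{\hat N(p)}\,,\qquad k=p+\gamma+\hat r(p)\,,\qquad p=k-\gamma+\hat\rho(k)\,.
\end{equation}

Let first $f\in C_c^\infty(0,+\infty)$, extended by zero to $t\le0$. For $x\ge0$ put
\[
v(x,t)=e^{-\gamma x}\left[f(t-x)+\int_x^{+\infty}E_r(x,y-x)f(t-y)\ZD y\right].
\]
This function vanishes for $x\ge t$, and $\hat v=e^{-kx}\hat f$. Let $\omega_n=n\pi/L$. The coefficients $w_n(t)=\int_0^Lw(x,t)\sin\omega_nx\ZD x$ solve $w_n'=-\omega_n^2N*w_n+\omega_nN*f$, $w_n(0)=0$. So $\hat w_n=\omega_n\hat f/(k^2+\omega_n^2)$, and these are the sine coefficients of
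\begin{equation}\label{eq:what}
\hat w(x,p)=\frac{\sinh k(L-x)}{\sinh kL}\,\hat f=\sum_{j\ge0}\left(e^{-k(2jL+x)}-e^{-k(2jL+2L-x)}\right)\hat f\,.
\end{equation}
Therefore, for $t\le3L$,
\begin{equation}\label{eq:images}
w(x,t)=v(x,t)-v(2L-x,t)+v(2L+x,t)\,.
\end{equation}
Let $Vf=v(\cdot,T)$ and $Df=f'+\gamma f+r*f$. We multiply the last two equalities in~(\ref{eq:dispersion}) by $e^{-kx}\hat f$ and we obtain
\begin{equation}\label{eq:oneway}
(Vf)'=-V(Df)\,,\qquad v_t(x,t)=-v_x(x,t)-\gamma v(x,t)+\int_0^{+\infty}\rho(y)v(x+y,t)\ZD y\,.
\end{equation}
By density, these formulas extend to $f\in H^1(0,T)$ with $f(0)=0$.

Up to a reflection and the factor $e^{-\gamma x}$, $V$ is a Volterra operator of the second kind. So it is an automorphism of $L^2(0,T)$. In the same way, $D$ is an isomorphism of $\{f\in H^1(0,T):f(0)=0\}$ onto $L^2(0,T)$. For such $f$ we have $Vf(T)=0$ and $Vf(0)=f(T)$. The first equality in~(\ref{eq:oneway}) now shows that \emph{$V$ is an automorphism of $H^1_0(0,T)$.} The norms of $V$ and $V^{-1}$ are bounded for $T\in[2L,3L]$, because a control delayed by $3L-T$ produces the same profile at time $3L$.

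We write $T=2L+\eps$, $0\le\eps\le L$, and we move the origin to the fixed end. The new unknown is
\[
h(y)=(Vf)(L+y)\,,\qquad h\in H^1_0(-L,L+\eps)\,,
\]
extended by zero. The pair $-\frac12\left(w(L-y,T),w'(L-y,T)\right)$, $0<y<L$, will be called $(\xi,\eta)$; this only multiplies the norms by a constant. From~(\ref{eq:images}) and~(\ref{eq:oneway}),
\begin{equation}\label{eq:state}
\xi=Ph\,,\qquad\eta=PSh\,,
\end{equation}
where
\begin{align*}
Pu(y)&=\tfrac12\left[u(y)-u(-y)-u(2L-y)\right],\\
Sh(y)&=-h'(y)-\gamma h(y)+\int_y^{+\infty}\rho(z-y)h(z)\ZD z\,.
\end{align*}

\subsection{The proof of statements 1 and 2}

We introduce $\kappa(y)=\frac12\int_0^{|y|}\rho(s)\ZD s$ and
\[
\cK u(y)=\int_{-L}^L\kappa(y-z)u(z)\ZD z\,,\qquad\cB u(y)=-\gamma u(y)+\frac12\int_{-L}^L\rho(|y-z|)u(z)\ZD z\,.
\]
Both operators are selfadjoint in $L^2(-L,L)$ and preserve parity, and $\cK$ is compact. We shall also use $\cK u(y)$ for $|y|>L$. Since $\kappa$ is locally Lipschitz, $\cK u\in C^1(\mathbb R)$. If $u\in H^1_0(-L,L)$ then $(\cK u)'=\cK u'$ on $\mathbb R$. Let
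\[
\cZ=\{u\in L^2(-L,L):\ u+\cK u=0\text{ on }(-L,L)\}\,,\qquad\cN=\{\psi\in\cZ:\ \psi\text{ is odd}\}\,.
\]
These are finite dimensional subspaces of $C^1([-L,L])$.

\paragraph{Step 1: the reachable spaces at time $2L$.}
Let $\eps=0$. Then $Sh=\cB h-(h+\cK h)'$ on $(-L,L)$, and $P$ takes the odd part. Let $h_e$, $h_o$ be the even and odd parts of $h$, and extend $\xi$ as an odd function. Then~(\ref{eq:state}) reads
\begin{equation}\label{eq:triangular}
\xi=h_o\,,\qquad\eta-\cB\xi=-(h_e+\cK h_e)'\qquad\text{on }(0,L)\,.
\end{equation}
When $h$ ranges over $H^1_0(-L,L)$, $h_o$ is an arbitrary element of $H^1_0(0,L)$ and, independently, $h_e'$ is an arbitrary odd function of class $L^2$. The last term in~(\ref{eq:triangular}) is $-(I+\cK)h_e'$. By the Fredholm alternative, $(\xi,\eta)\in X_1$ is reached if and only if
\begin{equation}\label{eq:J}
J_\psi(\xi,\eta):=\int_0^L\left(\eta\,\psi-\xi\,\cB\psi\right)\ZD y=0\qquad\text{for every }\psi\in\cN\,.
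\end{equation}
So the range is closed, of codimension $d_1=\dim\cN$. If $d_1=0$ then $\Lambda_{2L}$ is an isomorphism, and $C(T)\le C(2L)$ for $T\ge2L$ since we can delay the control.

By continuity, (\ref{eq:triangular}) holds in $X_0$ for $h\in L^2(-L,L)$. The map $h_e\mapsto(h_e+\cK h_e)'\in H^{-1}(0,L)$ is a compact perturbation of a Fredholm operator, so its range is closed. A function $\psi\in H^1_0(0,L)$, extended as an odd function, annihilates this range if and only if $0=\psi'+\cK\psi'=(\psi+\cK\psi)'$. An odd constant is zero, so this means $\psi\in\cN$. Hence $\Lambda_{2L}L^2(0,2L)$ is closed in $X_0$, of codimension
\[
d_0=\dim\{\psi\in\cN:\ \psi(L)=0\}\,.
\]
We define
\begin{equation}\label{eq:ell}
\ell=d_0+d_1\,.
\end{equation}
Since $d_1-d_0\in\{0,1\}$, we have $d_1=\lceil\ell/2\rceil$ and $d_0=\lfloor\ell/2\rfloor$. This proves statements 1 and 2.

\paragraph{Step 2: the number $\ell$ as an order of vanishing.}
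If $u\in\cZ$ is even or odd and $u(L)=0$, then $u\in H^1_0(-L,L)$ and so $u'\in\cZ$. We start from $\psi\in\cN$, $\psi\ne0$, and we differentiate as long as the value at $L$ is zero. The process stops. Otherwise all the derivatives of $\psi$ would belong to the finite dimensional space $\cZ$, and $\psi$ would solve a linear differential equation with constant coefficients and zero Cauchy data at $L$.

So there is a first $j\ge0$ with $\psi^{(j)}(L)\ne0$. We call it the \emph{order} of $\psi$. We have $(\cK\psi)^{(j)}=\cK\psi^{(j)}\in C^1(\mathbb R)$, and $\cK\psi=-\psi$ on $[-L,L]$. Taylor's formula gives, \emph{on both sides of $L$,}
\begin{equation}\label{eq:taylor}
\cK\psi(L+t)=-\frac{\psi^{(j)}(L)}{j!}\,t^j+O(|t|^{j+1})\,.
\end{equation}

By Gaussian elimination, exactly $d_1$ different orders occur in $\cN$, and $d_0$ of them are positive. If $\psi$ has order $j\ge2$ then $\psi''\in\cN$ has order $j-2$. Moreover, the orders $0$ and $1$ cannot both occur. Indeed, let $\psi$ have order $0$ and let $\phi\in\cZ$ be the derivative of an element of order $1$. Then $\phi$ is even and
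\begin{align*}
0\ne2\phi(L)\psi(L)&=\int_{-L}^L(\phi'\psi+\phi\psi')\ZD y\\
&=-\int_{-L}^L\int_{-L}^L\kappa'(y-z)\left[\phi(z)\psi(y)+\phi(y)\psi(z)\right]\ZD z\ZD y\,,
\end{align*}
while the last integral is zero because $\kappa'$ is odd. Consequently, if $d_1\ge1$, the set of the orders is either $\{0,2,\dots,2d_1-2\}$, with $d_0=d_1-1$, or $\{1,3,\dots,2d_1-1\}$, with $d_0=d_1$. In both cases \emph{the largest order is $\ell-1$.}

\subsection{The proof of statement 3}

\paragraph{Step 1: an identity.}
Let $0<\eps\le L$, $h\in H^1_0(-L,L+\eps)$ and $\psi\in\cN$. We claim that
\begin{equation}\label{eq:identity}
J_\psi(Ph,PSh)=-\int_L^{L+\eps}h'(y)\,\cK\psi(y)\ZD y\,.
\end{equation}
For an odd function $\phi$ on $(-L,L)$, let $\phi^\circ$ be its $2L$-periodic extension. The definition of $P$ gives $2\int_0^L(Pu)\phi=\int_{-L}^{2L}u\phi^\circ$. Hence, by Fubini's theorem,
\[
2J_\psi(Ph,PSh)=\int_{-L}^{2L}\left(-h'\psi^\circ+hG\right)\ZD y\,,
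\]
where
\[
G(y)=\int_{-L}^y\rho(y-z)\psi^\circ(z)\ZD z-\gamma\psi^\circ(y)-(\cB\psi)^\circ(y)\,.
\]
On $(-L,L)$ we have $G=(\cK\psi)'=-\psi'$. On $(L,2L)$,
\[
G(y)=G(y-2L)+\int_{-L}^L\rho(y-z)\psi(z)\ZD z=-\psi'(y-2L)+2(\cK\psi)'(y)\,.
\]
We integrate separately on the two intervals. Since $h(-L)=h(2L)=0$ and $\psi(-L)=-\psi(L)$, we get
\[
2J_\psi(Ph,PSh)=-2h(L)\psi(L)-2h(L)\,\cK\psi(L)-2\int_L^{2L}h'\,\cK\psi\ZD y\,.
\]
The first two terms cancel, and~(\ref{eq:identity}) follows.

\paragraph{Step 2: the lower bound.}
Let $\psi$ have order $\ell-1$. By~(\ref{eq:taylor}) and~(\ref{eq:identity}), every $h$ which produces the target $(\xi,\eta)$ satisfies
\[
|J_\psi(\xi,\eta)|\le C\eps^{\ell-1/2}\|h'\|_{L^2}\,.
\]
The norms of $h'$ and $f'$ are equivalent, uniformly in $\eps$. So we have the lower bound for every target outside the kernel of $J_\psi$.

\paragraph{Step 3: the upper bound.}
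We choose a basis $\{\psi_i\}$ of $\cN$ whose elements have different orders $j_i\le\ell-1$. By~(\ref{eq:taylor}) we can normalize it so that
\[
\eps^{-j_i}\,\cK\psi_i(L+\eps t)\to t^{j_i}\qquad\text{uniformly on }[0,1]\,,\text{ as }\eps\to0\,.
\]
The Gram matrix of these functions in $L^2(0,1)$ tends to an invertible matrix. Let $\|(\xi,\eta)\|_{X_1}\le1$. After scaling we find, for small $\eps$, a function $g\in L^2(L,L+\eps)$ such that
\[
-\int_L^{L+\eps}g\,\cK\psi_i\ZD y=J_{\psi_i}(\xi,\eta)\quad\text{for every }i\,,\qquad\|g\|_{L^2}\le C\eps^{1/2-\ell}\,.
\]
Let $h_1\in H^1_0(-L,L+\eps)$ be affine on $[-L,L]$, with $h_1'=g$ on $(L,L+\eps)$. Then $\|h_1\|_{H^1}\le C\|g\|_{L^2}$. The difference $(\xi,\eta)-(Ph_1,PSh_1)$ has norm at most $C\eps^{1/2-\ell}$ in $X_1$, and it satisfies~(\ref{eq:J}) because of~(\ref{eq:identity}). By the open mapping theorem, it is produced by some $h_2\in H^1_0(-L,L)$ with $\|h_2\|_{H^1}\le C\eps^{1/2-\ell}$. The control which corresponds to $h_1+h_2$ reaches $(\xi,\eta)$ and has the required norm.

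Theorem~\ref{teo:cost} is proved.

\section{The proof of Theorem~\ref{teo:lengths}}\label{sec:lengths}

The function $\rho$ does not depend on $L$. For real functions on $(0,+\infty)$ we consider the symmetric form
\begin{equation}\label{eq:Q}
\begin{split}
Q(\psi,\phi)&=\int_0^{+\infty}\psi\phi\ZD x+\int_0^{+\infty}\!\!\int_0^{+\infty}K(x,y)\psi(x)\phi(y)\ZD x\ZD y\,,\\
K(x,y)&=\kappa(x-y)-\kappa(x+y)=-\frac12\int_{|x-y|}^{x+y}\rho(s)\ZD s\,.
\end{split}
\end{equation}
Let $K_L$ be the integral operator with kernel $K$ in $L^2(0,L)$. It represents $\cK$ on the odd functions. So $\cN$, which we now denote $\cN_L$, is identified with $\ker(I+K_L)$, i.e. with the null space of $Q$ on $L^2(0,L)$. The elements of $L^2(0,L)$ are extended by zero to $x>L$.

\paragraph{Step 1: the exceptional lengths and the negative index of $Q$.}
Let $L_1<\dots<L_n\le L$ be exceptional, and choose $0\ne\psi_i\in\cN_{L_i}$. Each $\psi_i$ has finite order at $L_i$, so its support contains $L_i$. Hence these functions are linearly independent. For $i\le j$ we have $\psi_i\in L^2(0,L_j)$, so that $Q(\psi_i,\psi_j)=0$. Thus $\langle K_L\psi,\psi\rangle=-\|\psi\|^2$ on a space of dimension $n$. Compactness of $K_L$ gives a bound on $n$, and this is the first assertion of the theorem.

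Let $\theta_1(L)\le\theta_2(L)\le\dots\le0$ be the lower min-max values of $K_L$. They are continuous and nonincreasing functions of $L$, and they tend to $0$ as $L\to0$. By what we have just proved, none of them is equal to $-1$ on an interval. So $\theta_i$ takes the value $-1$ at most once, and it does so if and only if $\theta_i(L)<-1$ for large $L$. Therefore
\begin{equation}\label{eq:morse}
\sum_{L>0}\dim\cN_L=\sup\left\{\dim Y:\ Q\text{ is negative definite on }Y\right\},
\end{equation}
where $Y$ ranges over the finite dimensional spaces of $L^2$ functions with bounded support.

\paragraph{Step 2: the form $Q$ on the exponentials.}
Now let $M'\in\cE$, so that $\rho\in\cE$. For large $b$, the form $Q$ is continuous on the space $L^2_b$ of the functions $\psi$ such that $e^{bx}\psi\in L^2(0,+\infty)$. Let $e_k(x)=e^{-kx}$. Using $x+y$ and $x-y$ as variables we find, for $s>0$,
\[
\iint_{|x-y|<s<x+y}e^{-kx-ly}\ZD x\ZD y=2\,\frac{e^{-ls}-e^{-ks}}{k^2-l^2}\,.
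\]
Hence, for $k,l>b$ (and by continuity when $k=l$),
\begin{equation}\label{eq:Qexp}
Q(e_k,e_l)=\frac{\left(k+\hat\rho(k)\right)-\left(l+\hat\rho(l)\right)}{k^2-l^2}\,.
\end{equation}
For large real $p$, the function $k(p)$ has positive derivative and tends to $+\infty$. By~(\ref{eq:dispersion}) and~(\ref{eq:Qexp}), the matrix~(\ref{eq:loewner}) is the matrix of $Q$ on the functions $e_{k(p_1)},\dots,e_{k(p_n)}$.

The functions with bounded support are dense in $L^2_b$. So is the span of $\{e_k:k>k_0\}$, for every $k_0\ge b$, by uniqueness of the Laplace transform. Negative definiteness on a finite dimensional space is preserved under small perturbations of a basis. So the supremum in~(\ref{eq:morse}) can be computed on either of these dense subspaces. Since $\dim\cN_L=\lceil\ell(M,L)/2\rceil$, statement 1 follows.

Loewner's theorem (see~\cite{Donoghue}) asserts that a real $C^1$ function on an open interval is operator monotone if and only if all the matrices of its divided differences are positive semidefinite. The entries of~(\ref{eq:loewner}) are the divided differences of the inverse of $\lambda$. This gives statement 2.

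\paragraph{Step 3: completely monotone relaxation functions.}
By Bernstein's theorem, $N(t)=\int e^{-\alpha t}\ZD\vartheta(\alpha)$, where $\vartheta$ is a probability measure on $[0,+\infty)$. For $p,q>0$ we have
\[
\frac{p-q}{\lambda(p)-\lambda(q)}=\frac{\hat N(p)\hat N(q)}{\Delta(p,q)}\,,\qquad\Delta(p,q)=\int\frac{p+q+\alpha}{(p+\alpha)(q+\alpha)}\ZD\vartheta(\alpha)>0\,.
\]
We write $\Delta(p,q)=\hat N(p)+\hat N(q)-H(p,q)$, where
\[
H(p,q)=\int\frac{\alpha}{(p+\alpha)(q+\alpha)}\ZD\vartheta(\alpha)
\]
is a positive semidefinite kernel. By the Schur product theorem, $e^{sH(p,q)}$ is positive semidefinite for $s\ge0$. Then the same is true of
\[
\frac1{\Delta(p,q)}=\int_0^{+\infty}e^{-s\hat N(p)}\,e^{sH(p,q)}\,e^{-s\hat N(q)}\ZD s\,.
\]
So the matrices~(\ref{eq:loewner}) have no negative eigenvalue, and statement 3 follows from statement 1. Theorem~\ref{teo:lengths} is proved.

\section{The proof of Theorem~\ref{teo:examples}}\label{sec:examples}

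We first choose a function $\rho_0$ for which the null space can be computed. Then we add a strong damping, in a way which does not change $\ell$. We can assume $\tau\ge2L$.

We use the following standard fact. A function $\Phi$ which is holomorphic near $\infty$ and vanishes at $\infty$ is the Laplace transform of the entire function of exponential type $\frac1{2\pi i}\oint e^{qt}\Phi(q)\ZD q$, the integral being taken on a large circle.

\paragraph{Step 1: a form with a prescribed null space.}
Let $d=\lceil\ell/2\rceil$. For $1\le n\le d+1$ we put $\nu_n=n\pi/L$ if $\ell$ is even, and $\nu_n=(n-\frac12)\pi/L$ if $\ell$ is odd. Let $\mu>0$ and
\[
\rho_0(t)=\frac2L\sum_{n=1}^{d+1}\nu_n\sin\nu_nt-\beta\,\frac{\sinh\mu t}{\mu}\,,\qquad\beta=1+\frac2L\sum_{n=1}^{d+1}\nu_n^2\,.
\]
Let $Q_0$ be the form~(\ref{eq:Q}) with $\rho_0$ in place of $\rho$. On $L^2(0,L)$ we have
\[
Q_0(\psi,\psi)=\|\psi\|^2-\frac2L\sum_{n=1}^{d+1}\left(\int_0^L\psi\sin\nu_nx\ZD x\right)^2+\frac\beta{\mu^2}\left(\int_0^L\psi\sinh\mu x\ZD x\right)^2.
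\]
By Bessel's inequality this form is nonnegative. Its null space $\cN^0$ consists of the linear combinations of the functions $\sin\nu_nx$ which are orthogonal to $\sinh\mu x$. Now
\[
\int_0^L\sin\nu_nx\,\sinh\mu x\ZD x=\frac{\mu\cosh\mu L\,\sin\nu_nL-\nu_n\sinh\mu L\,\cos\nu_nL}{\mu^2+\nu_n^2}\ne0\,,
\]
so that $\dim\cN^0=d$. If $\ell$ is even, every element of $\cN^0$ vanishes at $L$. If $\ell$ is odd, the vector of these $d+1\ge2$ integrals is not proportional to the vector $(\sin\nu_nL)_n$, and so some element of $\cN^0$ does not vanish at $L$. In both cases, and for every $\mu$,
\begin{equation}\label{eq:count}
\dim\cN^0+\dim\{\psi\in\cN^0:\ \psi(L)=0\}=\ell\,.
\end{equation}

\paragraph{Step 2: the choice of $\mu$.}
The rational function $\sigma(z)=z+\hat\rho_0(z)=z+O(z^{-2})$ has an inverse $\zeta(q)=q+O(q^{-2})$ near $\infty$. We define a real entire function $F$ by
\[
\zeta(q)^2=q^2+\hat F(q)\,.
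\]
We claim that \emph{$F>0$ on $[-2\tau,2\tau]$ when $\mu$ is large.}

By~(\ref{eq:lagrange}), $\zeta(q)=q+\hat r_0(q)$ with $r_0=\rho_0^\sharp$. Since $r_0(0)=0$, we have $F=2r_0'+r_0*r_0$. By analyticity, this formula and the series~(\ref{eq:series}) for $r_0$ hold for negative $t$ too. For $|t|\le2\tau$, with $C$ independent of $\mu$, we have $|\rho_0'(t)|\le Ce^{\mu|t|}$ and hence $|\rho_0(t)|\le C\mu^{-1}e^{\mu|t|}$. It follows that
\[
|\rho_0^{*n}(t)|\le\left(\frac C\mu\right)^n(2\tau)^{n-1}e^{\mu|t|}\,,\qquad|(\rho_0^{*n})'(t)|\le\mu\left(\frac C\mu\right)^n(2\tau)^{n-1}e^{\mu|t|}\,.
\]
We sum the series. As $\mu\to+\infty$, each of the functions $r_0$, $r_0'+\rho_0'$ and $r_0*r_0$ is $O(\mu^{-1}e^{\mu|t|})$. The choice of $\beta$ gives $-\rho_0'(t)\ge\cosh\mu t$. Therefore $F(t)\ge e^{\mu|t|}\left(1-O(1/\mu)\right)$, which proves the claim.

We fix such a value of $\mu$. Then we fix $R$ so that $\zeta$ is holomorphic and injective in a neighborhood of $\{|q|\ge R\}$.

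\paragraph{Step 3: the relaxation function, and its value of $\ell$.}
For large $a>0$ we put $c=\zeta(a)^2$ and we define $N$ by
\begin{equation}\label{eq:defN}
\hat N(p)=\frac{p}{\zeta(p+a)^2-c}\,.
\end{equation}
The function $N$ is real and entire of exponential type, and $N(0)=1$. Let $Q$ be the form~(\ref{eq:Q}) of this relaxation function. Here $k^2=\zeta(p+a)^2-c$, that is $p=\sigma(\sqrt{k^2+c})-a$. We use~(\ref{eq:dispersion}), and~(\ref{eq:Qexp}) both for $Q$ and for $Q_0$. For large $k$ and $l$ we get
\[
Q(e_k,e_l)=\frac{\sigma(\sqrt{k^2+c})-\sigma(\sqrt{l^2+c})}{k^2-l^2}=Q_0\left(e_{\sqrt{k^2+c}}\,,\,e_{\sqrt{l^2+c}}\right).
\]
We have $\sqrt{k^2+c}=k+\hat u(k)$ with $u\in\cE$. Let
\[
U\psi(x)=\psi(x)+\int_x^{+\infty}E_u(x,y-x)\psi(y)\ZD y\,.
\]
By~(\ref{eq:lagrange}), $Ue_k=e_{\sqrt{k^2+c}}$. The bound on $E_u$ shows that, given $b$, the operator $U$ is continuous from $L^2_{b'}$ to $L^2_b$ when $b'$ is large. The exponentials span a dense subspace of $L^2_{b'}$, and so
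\[
Q(\psi,\phi)=Q_0(U\psi,U\phi)
\]
on $L^2_{b'}$, in particular on $L^2(0,L)$. On the latter space $U$ is a Volterra operator of the second kind, hence invertible. So $U\cN_L=\cN^0$, and $U\psi(L)=\psi(L)$ for $\psi\in\cN_L$. From~(\ref{eq:ell}) and~(\ref{eq:count}) we conclude that $\ell(N',L)=\ell$ for every large $a$.

\paragraph{Step 4: the signs of the derivatives on $[0,\tau]$.}
In the variable $q=p+a$, the right hand side of~(\ref{eq:defN}) is
\[
\Phi(q)=\frac{q-a}{\zeta(q)^2-\zeta(a)^2}\,.
\]
In $|q|\ge R$ the denominator has two zeros, both simple. The zero $q=a$ is a removable singularity of $\Phi$. The other one is $q=-a_*$, where $a_*=-\sigma(-\zeta(a))=a+O(a^{-2})$. The residue there is
\[
c_a=\frac{a+a_*}{2\zeta(a)\zeta'(-a_*)}\to1\qquad(a\to+\infty)\,.
\]
On the circle $|q|=R$ we write
\[
\Phi(q)=\frac{q-a}{q^2-c}+\frac{\Phi_a(q)}{a^3}\,,\qquad\Phi_a(q)=\frac{a^3(a-q)\hat F(q)}{(q^2-c)\left(q^2-c+\hat F(q)\right)}=\hat F(q)+O(1/a)\,.
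\]
The term $(q-a)/(q^2-c)$ is holomorphic in the disc $|q|\le R$. So the residue theorem gives, for every $j\ge0$,
\begin{equation}\label{eq:derivatives}
(-1)^jN^{(j)}(t)=c_a(a+a_*)^je^{-(a+a_*)t}+a^{j-3}e^{-at}I_j(t)\,,
\end{equation}
where
\[
I_j(t)=\frac1{2\pi i}\oint_{|q|=R}\left(1-\frac qa\right)^je^{qt}\,\Phi_a(q)\ZD q\,.
\]
The first term in~(\ref{eq:derivatives}) is positive. Let $0\le t\le\tau$. We distinguish two cases; the constants do not depend on $a$, $j$ and $t$.

If $j\le2\tau a$ then $(1-q/a)^j=e^{-jq/a}+O(1/a)$ on the circle. Hence
\[
I_j(t)=F(t-j/a)+O(1/a)\,.
\]
By Step 2 this is positive for large $a$.

If $j>2\tau a$ we use $|I_j(t)|\le C(1+R/a)^j$. For large $a$ we have $(a+a_*)/(a+R)\ge e^{1/2}$ and $a_*\le a+1$. So the absolute value of the second term in~(\ref{eq:derivatives}), divided by the first one, is at most
\[
Ca^{-3}e^{-j/2}e^{(a+1)\tau}\le Ce^\tau a^{-3}<1\,.
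\]
Thus, for large $a$, $(-1)^jN^{(j)}>0$ on $[0,\tau]$ for every $j$.

\paragraph{Step 5: the modification for $t>\tau$.}
Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,\tau]$ and $\chi=0$ on $[2\tau,+\infty)$. We replace $N$ with
\[
c_ae^{-(a+a_*)t}+a^{-3}e^{-at}\Theta_a(t)\,,\qquad\Theta_a=\chi I_0+1-\chi\,.
\]
Nothing changes on $[0,\tau]\supseteq[0,2L]$, so the conclusions of Steps 3 and 4 are preserved. As $a\to+\infty$, $I_0$ tends to $F$ in $C^m([0,2\tau])$. Hence, uniformly for large $a$, the function $\Theta_a$ has a positive lower bound on $[0,+\infty)$ and bounded derivatives up to the order $m$. For $j\le m$ and $t\ge0$ we get
\[
(-1)^j\left(e^{-at}\Theta_a\right)^{(j)}=a^je^{-at}\left(\Theta_a+O(1/a)\right)>0
\]
when $a$ is large. Theorem~\ref{teo:examples} is proved.

\medskip

\noindent{\bf Remark 1:} If no sign condition is required, the loss of controllability at the critical time can be checked from~(\ref{eq:what}) alone. Let $L=\pi$ and $\hat N(p)=p/k^2$, where $k$ is the root of
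\[
p=k+\frac2{\pi(k^2+1)}
\]
which is asymptotic to $p$ at infinity. The function $\phi(y)=(\sin y-y\cos y)/\pi$ satisfies $\phi''+\phi=(2/\pi)\sin y$, $\phi(0)=\phi'(\pi)=0$ and $\phi(\pi)=1$. Integrating by parts,
\[
\int_0^\pi\frac{\sinh ky}{\sinh k\pi}\sin y\ZD y=\frac1{k^2+1}\,,\qquad\int_0^\pi\frac{\sinh ky}{\sinh k\pi}\,\phi(y)\ZD y=\frac{k\coth k\pi}{k^2+1}+\frac2{\pi(k^2+1)^2}\,.
\]
So, for $f\in L^2(0,+\infty)$, the Laplace transform of the continuous function
\[
t\mapsto\int_0^\pi\left[w'(\pi-y,t)\sin y-w(\pi-y,t)\phi(y)\right]\ZD y
\]
is $\hat f(p)$ times $k(1-\coth k\pi)/(k^2+1)$. This factor is $O(e^{-2\pi\,\mathrm{Re}\,p})$ in a half plane, so the function vanishes on $[0,2\pi]$. Hence the target $(0,\sin x)$ cannot even be approximated at time $2\pi$. In this example $\rho(t)=(2/\pi)\sin t$, the space $\cN$ is spanned by $\sin y$, and $\ell=2$. The cost $C(T)$ is of order $(T-2\pi)^{-3/2}$.

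\medskip

\noindent{\bf Remark 2:} By~(\ref{eq:images}) and~(\ref{eq:oneway}), $w_x(0,t)=-Df(t)$ for $t<2L$. So, prescribing $w_x(0,\cdot)\in L^2(0,2L)$ as in~\cite{AB} amounts to prescribing $f\in H^1(0,2L)$ with $f(0)=0$. A target in $X_1$ forces $f(2L)=0$. Hence that system too fails to be exactly controllable at time $2L$ when $\ell\ge1$.

The reason why moment methods need the strict inequality can be seen in the proof of~\cite[Lemma~12]{Traction}. There, coefficients are identified in a family of exponentials which has one element more than a Riesz basis of $L^2(0,2\pi)$. Such a family is minimal in $L^2(0,T)$ for $T>2\pi$, but not for $T=2\pi$.

\end{document}
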